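# Selection Under Implicit Bias Against Unknown Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Remedies for implicit bias such as the Rooney Rule begin by naming the affected group. But a committee's bias may depend on many attributes of a candidate, in a way that the organization does not know, and there are usually far more combinations of attributes than positions to fill.

We study this problem in the selection model of Kleinberg and Raghavan. The organization knows only a family of groups that might be affected. We construct one rule that recovers nearly all of the unbiased utility against every group in the family, however strong the bias. The number of slots it needs is polynomial in the VC dimension of the family and the logarithm of the number of applicants. Conversely, when the slots are few compared with the VC dimension, there are applicant pools on which every rule loses almost all of the utility. The same rule handles biases that vary in strength among many overlapping groups. For intersectional bias on $p$ attributes, it needs a number of slots polynomial in $p$, whereas quotas on the intersections need exponentially many.

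## 1 Introduction

Kleinberg and Raghavan [11] showed that constraining a biased hiring committee can benefit the organization it works for. In their model, candidates' potentials follow a power law, and the committee divides the potentials of one group by a factor $\beta$. They determined when the Rooney Rule, which reserves one place on the short list for that group, increases the finalists' expected potential. They closed by observing that this is a form of *delegation*: an organization that cannot evaluate candidates restricts the choices of someone who can. This raises a broader question. Which biases can be undone by such restrictions, and how much must the organization know about them?

**Naming the affected group.** Subsequent work shows that a great deal can be undone when the affected groups are known and few. Celis, Mehrotra and Vishnoi [3] proved that a proportional quota recovers nearly all of the utility for one group with uniformly distributed potentials. They also introduced an intersectional model, in which each of $p$ attributes contributes its own factor to the bias. In that model, Mehrotra, Pradelski and Vishnoi [14] showed that quotas on the separate attributes can lose a constant fraction of the utility. Quotas on all $2^p$ intersections recover nearly everything, whatever the strength of the bias.

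These positive results divide the pool into cells on which the bias is constant and give each cell its share of the slots. This is no longer possible when most cells are entitled to less than one slot, as with thirty independent, balanced attributes and a thousand positions. Work on fair classification meets a similar difficulty by protecting a large family of overlapping groups [7, 10], and Oesterling et al. [15] use this idea to define proportional representation for a selected set. Those works seek to make an algorithm's output fair. Here the organization must also get good candidates from a committee that uses any remaining freedom to follow its own estimates.

**Delegation.** Economists have shown that quotas linking many decisions can discipline a biased agent, when the distribution of the agent's preferences is known [9] or an unknown bias acts alike on all decisions [5]. Frankel [6] studies hiring contracts that condition on a test result, and Kleiner [12] characterizes optimal multidimensional delegation when preferences are known. In our problem the bias is unknown and may be different for every candidate.

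In this paper we show that the affected groups do not have to be named. It is enough that they come from a family of small VC dimension.

### 1.1 A Model of Bias Against Unknown Groups

**Candidates.** There are $N$ candidates, $[N]=\{1,\dots,N\}$, and $k$ slots, with $2\le k\le N$. As in [11], the potentials $Z_i$ are independent, with $\Pr[Z_i\ge t]=t^{-(1+\delta)}$ for $t\ge1$ and a fixed $\delta>0$. We put $\gamma=1/(1+\delta)$ and write $\mathrm{OPT}$ for the expected sum of the $k$ largest potentials.

**Bias.** The committee estimates candidate $i$ at $w_i=Z_i/\beta_i$, where the numbers $\beta_i\ge1$ are fixed before the potentials are drawn. The organization knows a family $\mathcal G$ of subsets of $[N]$, which we take to include $\emptyset$ and $[N]$. We call $(\beta_i)$ a *$\mathcal G$-bias* if
$$\{i:\beta_i\ge t\}\in\mathcal G\qquad\text{for every }t.$$
The bias has *$L$ scales* if $\lfloor\log_2\beta_i\rfloor$ takes at most $L$ values. A *single-group bias* equals some $\beta$ on one group $X\in\mathcal G$ and equals 1 elsewhere. This is the bias of [11], with $X$ and $\beta$ hidden. It has two scales for every $\beta$.

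**Rules.** A *rule* is a menu of lotteries over sets of at most $k$ finalists. Only selection probabilities matter, so we identify it with a nonempty compact set
$$\mathcal K\subseteq\Big\{x\in[0,1]^N:\sum_i x_i\le k\Big\}.$$
The committee chooses $x\in\mathcal K$ to maximize $\langle w,x\rangle$. The *utility* of the rule is $\mathbb E\langle Z,x\rangle$. Our results hold however ties are broken.

This definition includes the Rooney Rule and all quota systems. It also includes procedures that ask the committee for scores and then adjust them, provided the committee reports whatever leads to the finalists it likes best.

### 1.2 Main Questions and Results

Our main result is that one rule protects all the groups at once. Logarithms are base 2, and constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\delta$.

**Theorem 1.1.** *Let $c=1/(70+6/\delta)$. For every $N$, $k$ and $\mathcal G$ there is a rule such that, for every $L$ and every $\mathcal G$-bias with $L$ scales, the utility is at least*
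$$\left(1-O\!\left(\frac{\log|\mathcal G|+L\log N}{k^{c}}\right)\right)\mathrm{OPT}.$$

If $\mathcal G$ has VC dimension $d$, then $|\mathcal G|\le(N+1)^d$ by Sauer's lemma [16]. A number of slots polynomial in $d$, $L$, $\log N$ and $1/\varepsilon$ therefore recovers a $1-\varepsilon$ fraction of $\mathrm{OPT}$. Nothing is assumed about the sizes of the groups or how they overlap. For a single-group bias, the guarantee does not depend on $\beta$.

No rule can avoid the dependence on $d$ or on $L$.

**Theorem 1.2.** *Suppose the pool is divided into types of $n\ge1$ candidates each.*

*(a) Let there be $d\ge k$ types, and let $\mathcal G$ consist of all unions of types. Every rule has utility $O\big((k/d)^{\gamma(1-\gamma)/2}\big)\cdot\mathrm{OPT}$ against some single-group bias.*

*(b) Let there be $L\ge k$ ordered types, and let $\mathcal G$ consist of the unions of final segments of types, so that its VC dimension is 1. Every rule has utility $O\big((k/L)^{\gamma}\big)\cdot\mathrm{OPT}$ against some $\mathcal G$-bias with $L$ scales.*

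Since $n$ is arbitrary, additional applicants cannot make up for a shortage of slots. This holds even when honestly reported scores would reveal the bias almost exactly. Together, the two theorems characterize the families of groups that can be protected.

**Corollary 1.3.** *For a family $\mathcal C$ of subsets of a feature space, the following are equivalent.*

1. *$\mathcal C$ has finite VC dimension.*
2. *There is a polynomial $P$ such that, for every $\varepsilon>0$ and every pool with $N\ge k\ge P(\log N,1/\varepsilon)$, some rule has utility at least $(1-\varepsilon)\mathrm{OPT}$ against every single-group bias defined by a member of $\mathcal C$.*

One direction is Theorem 1.1. For the other, apply Theorem 1.2(a) with $n=1$ to arbitrarily large shattered sets.

**Intersectional bias.** In the model of [3, 14], each of $p$ attributes has a factor in $[1,\bar\beta]$, and $\beta_i$ is the product of the factors of $i$'s attributes. The sets $\{i:\beta_i\ge t\}$ are halfspaces in the attributes, so $d\le p+1$ and $L\le1+p\log\bar\beta$. Thus $\mathrm{poly}(p,\log\bar\beta,\log N,1/\varepsilon)$ slots suffice. If each factor is either 1 or a common value $\beta$, then $L\le p+1$ and the size of $\beta$ is irrelevant. Quotas on intersections are exponentially worse even in this case, and even if intersections may be merged.

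**Theorem 1.4.** *Let the pool contain $n\ge k$ candidates with each profile in $\{0,1\}^p$. Consider any rule that partitions the profiles into cells and requires a given minimum number of finalists from each cell. If $p\to\infty$ and $k=2^{o(p)}$, its utility is $o(\mathrm{OPT})$ against some intersectional bias whose factors are all 1 or a common value $\beta$.*

**Moderate bias.** The rule of Theorem 1.1 uses lotteries and may leave some slots unfilled. Its polynomial has high degree, and we make no claim that it can be computed efficiently. When the largest $\beta_i$ is moderate, a much simpler rule works: give every group in $\mathcal G$ its proportional share, less a small tolerance. Section 4 proves this for every distribution of potentials.

### 1.3 An Illustrative Special Case: Overwhelming Bias

To see what Theorem 1.1 has to overcome, consider what the simple rule does when $\beta$ is very large.

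Split the pool into halves $X$ and $Y$. Fix a candidate $y\in Y$ and a set $X_0\subset X$ of size $k$. The groups are $X$ and the sets $(X\setminus\{i\})\cup\{y\}$ for $i\in X\setminus X_0$. They all have the same size, so whatever the tolerance, the simple rule gives each of them the same quota $h$.

A committee with overwhelming bias against $X$ takes the best $k-h$ members of $Y$ and only $h$ members of $X$. With probability at least $1-2k/N$ it does not take $y$. It then cannot take any $i\in X\setminus X_0$, because the group that omits $i$ would have only $h-1$ finalists. So all the reserved slots go to $X_0$, a set fixed without regard to potential. For large $N$, the utility is at most about $2^{-\gamma}\,\mathrm{OPT}$, which is what we would get by ignoring $X$ altogether.

Every quota is met, but the committee has given up all the quality of the reserved slots to gain one more candidate it favors. In this example we could discard the troublesome groups. In general, each of them may be the real target of the bias and have near-copies of its own. Some tolerance is also unavoidable, since the best $k$ candidates are not exactly proportional. We need a rule under which the committee has nothing left to gain for its favored candidates by the time it considers the others.

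## 2 A Rule for Power Law Distributions

### 2.1 Preliminaries

For vectors $u,x$ and a set $T$, write $x(T)=\sum_{i\in T}x_i$ and $\langle u,x\rangle_T=\sum_{i\in T}u_ix_i$. Put $\theta_i=1/\beta_i$, so that $w_i=\theta_iZ_i$. The lemmas of this section are proved in Appendix A.

**Lemma 2.1.** *Let $q_i\in[0,1]$ be random variables, each independent of the corresponding $Z_i$, and let $\mu=\mathbb E\,q([N])$. If always $0\le x\le q$ and $x([N])\le k$, then*
$$\mathbb E\langle Z,x\rangle\le(1+1/\delta)\,k^{1-\gamma}\mu^\gamma .$$
*The largest of $n$ potentials has mean at least $n^\gamma$, and*
$$k^{1-\gamma}N^\gamma\le\mathrm{OPT}\le(1+1/\delta)\,k^{1-\gamma}N^\gamma .$$

The *order of favor* lists the candidates by decreasing $\theta_i$, with ties broken by index. Let $\mathcal H$ consist of the sets
$$([N]\setminus G)\ \cup\ (\{1,\dots,t\}\setminus G'),\qquad G,G'\in\mathcal G,\quad 0\le t\le N.$$
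For every $\mathcal G$-bias, this family contains all initial segments of the order of favor, including $\emptyset$ and $[N]$. Its size $M$ satisfies $N<M\le(N+1)|\mathcal G|^2$.

The rule has $J=\lfloor k^c\rfloor$ rounds. We may assume that $J$ exceeds a large constant and that
$$J\ge2\log(16M)+1,\tag{1}$$
since otherwise Theorem 1.1 is vacuous. The remaining parameters are
$$\rho=\Big(1-\frac1J\Big)\frac kN,\qquad n_0=\Big\lceil\frac NJ\Big\rceil,\qquad r=\frac{k}{J^{7}},\qquad b=\frac{k}{J^{13}},\qquad s=\frac{k}{J^{20}}.$$
The *share* of a set $T$ is $m(T)=\rho|T|$.

**Definition 1.** A *vote* is an average of the indicator functions of $J^{25}$ members of $\mathcal H$, with repetition allowed. A *basic set* is a set $\{i:f(i)>t\}$, where $f$ is a vote and $t$ is real. A *test* is a set defined by a Boolean formula with at most $J^3$ occurrences of basic sets.

Every member of $\mathcal H$ is basic. By (1), there are $\exp(O(J^{26}))$ basic sets and $\exp(O(J^{29}))$ tests. We use votes through the following sampling argument (compare [2]).

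**Fact 2.** *If $\lambda=\sum_{H\in\mathcal H}a_H\mathbf 1_H$, with $a_H\ge0$ and $\sum_Ha_H\le U$, then some vote $f$ satisfies $|\lambda-Uf|\le J^{-12}U$ everywhere.*

For $U>0$, sample each set of the vote with probabilities $a_H/U$, assigning any remaining probability to $\emptyset$. By Hoeffding's inequality [8], the bound fails at a given candidate with probability at most $2e^{-2J}<1/N$.

### 2.2 The Rule

We describe the menu by a procedure in which the committee makes every choice, knowing all of $w$. The procedure maintains a set $A_j$ of *remaining* candidates, starting from $A_1=[N]$. It also maintains a weight $y_H$ for each $H\in\mathcal H$, initially $1/(8M)$. The current *price* of candidate $i$ is
$$\pi(i)=\sum_{H\ni i}y_H.$$
A set $H\in\mathcal H$ is *small* in round $j$ if $m(H\cap A_j)\le r$.

In round $j=1,\dots,J$, the committee does the following.

1. **Block.** It names a block $B_j=A_j\cap H$, with $H\in\mathcal H$ and $|B_j|\le n_0$.
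2. **Regular picks.** It chooses a vector $u_j\ge0$ supported on $B_j$ such that $u_j(T)\le m(T\cap B_j)+s$ for every test $T$.
3. **Wildcards.** It chooses $J$ batches in succession. A batch is a vector $z\ge0$ of total mass at most $b$, supported on members of $B_j$ whose current price is at most 1. After each batch, $y_H$ is multiplied by $2^{z(H)/b}$ for every small $H$. The sum $x_j$ of $u_j$ and the batches must be at most 1 in every coordinate.
4. **Removal.** It names a basic set $D_j$ with $\{\pi>1/2\}\subseteq D_j\subseteq\{\pi\ge1/4\}$. We set $A_{j+1}=A_j\setminus(B_j\cup D_j)$.

A sequence of such choices is a *play*. Its outcome is
$$x=\sum_{j=1}^J(1-J^{-2})^{j-1}x_j,$$
and $\mathcal K$ is the set of all outcomes.

Each round has its own tolerance $s$, so using up one round's tolerance does not affect the next. The danger is that the committee will save a few favored candidates for each later round and distort all the rounds. Wildcards let it take those candidates at once, and the discount gives it a reason to do so.

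The prices keep wildcards from creating the same problem again, since a small set can receive only a limited total of them over the entire play. The update follows the multiplicative method of Winnow [13] and online set cover [1]. Applying it only to small sets ensures that few other candidates are removed.

**Lemma 2.2.** *In every play the weights sum to at most $2J^2$, Step 4 can always be carried out, and $m(D_j\cap A_j)\le16k/J^5$. At the start of each round, all remaining candidates have price at most $1/2$. The set $\mathcal K$ is a rule.*

### 2.3 The Case of a Small Set

Define
$$\tau=\rho^{-\gamma},\qquad R=\{i:Z_i\ge\tau\},\qquad v=\mathbb E[Z_i\mid i\in R]=(1+1/\delta)\tau.$$
Each candidate belongs to $R$ with probability $\rho$, so $R$ is essentially the set that the organization would like to select.

**Lemma 2.3.** *With probability $1-O(1/J)$, we have $Z([N])\le JN$, and every intersection $T$ of two tests satisfies*
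$$\big||R\cap T|-m(T)\big|\le s,\tag{2}$$
$$\big|Z(R\cap T)-v\,m(T)\big|=O(k\tau/J^5).\tag{3}$$

From now on we fix potentials with these properties. By (2), the indicator of $R\cap B_j$ is a legal vector of regular picks for every block $B_j$ that can arise.

The main step shows that, once a set is small, a single round yields almost all the value that the committee could ever obtain from it. Moreover, the regular picks in that round can be the ones the organization wants. Put $\xi=J^{-4}$.

**Lemma 2.4.** *Consider any play. Let $H$ be small in round $j$, and let $Q=H\cap A_j$. From the state at the start of round $j$, with any block containing $Q$, there is a legal sequence of batches whose sum $z\le1$ is supported on $Q\setminus R$ and satisfies*
$$w(R\cap Q)+\langle w,z\rangle\ \ge\ (1-\xi)\,\langle w,\,x_j+\dots+x_J\rangle_Q .$$

### 2.4 The General Case

Now fix a play that is optimal for the committee. Let
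$$V_j=\langle w,\,x_j+\dots+x_J\rangle$$
be the perceived value it has yet to collect, with $V_{J+1}=0$. We compare this play with one that applies Lemma 2.4 to the most favored remaining candidates and then selects $R$ in the order of favor. The comparison shows that each round either collects much of what the committee still wants or is nearly ideal for the organization.

**Lemma 2.5.** *If $|A_j|\ge n_0$, then*
$$V_{j+1}\le V_j/2\qquad\text{or}\qquad\langle Z,x_j\rangle\ge\big(1-O(1/J)\big)\frac{vk}{J}.$$

*Proof of Theorem 1.1.* By Lemma 2.2, the sets $D_j$ remove at most $32N/J^4$ candidates in total. Hence $|A_j|\ge n_0$ for all $j\le J-1$.

For such a $j$, let $\theta^*_j$ be the largest value of $\theta$ on $A_j$. The committee could name the first remaining candidate in the order of favor as its block, and take that candidate as a regular pick. This is legal because $s\ge1$. Since potentials are at least 1, optimality gives $V_j\ge\theta_j^*$. Also $V_j\le\theta_j^*Z([N])\le JN\theta_j^*$.

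Thus $\log V_j$ lies in a union of $L$ intervals, each of length $\log(2JN)$. The sequence $V_j$ is nonincreasing, so the first alternative of Lemma 2.5 occurs in only $O(L\log N)$ rounds. Summing over the other rounds, and using $(1-J^{-2})^J\ge1-1/J$, gives
$$\langle Z,x\rangle\ge\Big(1-O\Big(\frac{L\log N}{J}\Big)\Big)vk.$$
This holds with probability $1-O(1/J)$, and $vk\ge\mathrm{OPT}$ by Lemma 2.1. ∎

## 3 Lower Bounds on the Number of Slots

The lower bounds all use a bias so strong that a favored set $F$ takes priority over everyone else. Fix a rule $\mathcal K$ and the values $\theta_i$ for $i\in F$. Define
$$\mathcal K_F=\operatorname*{arg\,max}_{x\in\mathcal K}\ \langle w,x\rangle_F,\qquad q_i^F=\max_{x\in\mathcal K_F}x_i.$$
Both depend only on the potentials in $F$.

**Lemma 3.1.** *For every $\eta>0$ there is $\theta_0>0$ such that, whenever $\theta_i\le\theta_0$ for all $i\notin F$, the committee's choice $x$ satisfies*
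$$\mathbb E\big[Z([N])\cdot\operatorname{dist}(x,\mathcal K_F)\big]\le\eta,$$
*where distance is measured in $\ell_1$.*

Up to an arbitrarily small error, a candidate $i\notin F$ is therefore selected with probability at most $q_i^F$, however large $Z_i$ is. If these limits are usually low, Lemma 2.1 shows that the utility is low. If they are usually high, then a committee that favors one more type can obtain another finalist from that type at no cost. With only $k$ slots, this cannot happen for many types in succession. Appendix B gives the proofs.

## 4 Moderate Bias with General Distributions

We return to the simple rule, which is a one-sided form of the representation constraint in [15]. It is deterministic and fills every slot.

**Theorem 4.1.** *Let the potentials be independent draws from any nonnegative distribution with finite mean. Put $\Delta=\sqrt{k\ln(2k|\mathcal G|)/2}$, and allow every set of $k$ finalists that contains at least $k|G|/N-\Delta$ members of each $G\in\mathcal G$. Against any $\mathcal G$-bias with all $\beta_i\le\beta_{\max}$, the utility is at least*
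$$\left(1-\frac1k-\beta_{\max}\sqrt{\frac{2\ln(2k|\mathcal G|)}{k}}\right)\mathrm{OPT}.$$

*Proof.* Let $x^*$ indicate the best $k$ candidates, with ties broken at random, and let $t$ be the $k$th largest potential. These candidates form a uniformly random $k$-set, independent of the sorted potentials. Hoeffding's inequality for sampling without replacement [8] shows that, with probability at least $1-1/k$, we have $|x^*(G)-k|G|/N|\le\Delta$ for all $G$.

On this event $x^*$ is allowed, so the committee's choice satisfies $\langle w,x\rangle\ge\langle w,x^*\rangle$. Every term $(Z_i-t)(x_i^*-x_i)$ is nonnegative, and both vectors sum to $k$. Hence
$$\frac{\langle Z,x^*-x\rangle}{\beta_{\max}}\le\sum_i\theta_i(Z_i-t)(x_i^*-x_i)\le t\,\langle\theta,x-x^*\rangle=t\int_0^1(x^*-x)(\{\theta\le\sigma\})\,d\sigma\le2\Delta t.$$
Finally, $kt\le\langle Z,x^*\rangle$, and the event is independent of $\langle Z,x^*\rangle$. ∎

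Section 1.3 shows that some dependence on $\beta_{\max}$ is necessary for this rule. For intersectional bias, $\beta_{\max}$ can be exponential in $p$ even when every attribute's factor is 2, so our polynomial bound in $p$ relies on Theorem 1.1.

## 5 Conclusion

An organization can recover nearly everything it loses to multiplicative implicit bias without knowing whom the bias affects or how strong it is. Up to polynomial factors and a logarithm of the pool size, the number of slots this takes in the worst case is set by the VC dimension of the possible groups and the number of scales of the bias. Quotas on intersections can be exponentially less efficient.

Several questions remain. Our upper and lower bounds differ by a large polynomial, and we do not know whether the factor $\log N$ is needed. It would be useful to know whether Theorem 1.1 can be achieved by a deterministic rule that fills every slot, or by a computationally efficient one. Finally, like [11], we assume that all groups have the same distribution of potentials and that the committee's estimates contain no noise. Relaxing these assumptions is a natural next step.

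## A Proofs for Section 2

Each $A_j$ is the complement of a union of at most $2J$ basic sets. In the proofs of Lemmas 2.4 and 2.5, every set used in an estimate has a formula of size $O(J^2)$ and is therefore a test.

### Proof of Lemma 2.1

For every $t>0$,
$$\langle Z,x\rangle\le kt+\sum_iq_i(Z_i-t)_+\qquad\text{and}\qquad\mathbb E(Z_i-t)_+\le t^{-\delta}/\delta.$$
Taking $t=(\mu/k)^\gamma$ proves the first claim, the case $\mu=0$ being trivial. Setting $q=1$ gives the upper bound on $\mathrm{OPT}$.

The largest of $n$ potentials is distributed as $Y^{-\gamma}$, where $Y$ is the smallest of $n$ uniform variables on $[0,1]$. By Jensen's inequality its mean is at least $(n+1)^\gamma$. For the lower bound on $\mathrm{OPT}$, take the best candidate from each of $k$ disjoint sets of size $\lfloor N/k\rfloor$. ∎

### Proof of Lemma 2.2

Since $2^t-1\le t$ on $[0,1]$, a batch $z$ increases the total weight by at most
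$$\sum_Hy_H\,z(H)/b=\langle\pi,z\rangle/b\le1.$$
There are $J^2$ batches, so the total weight stays below $2J^2$. By Fact 2, some multiple $\tilde\pi$ of a vote is within $2J^{-10}\le1/8$ of $\pi$. The set $\{\tilde\pi>3/8\}$ is then a legal choice in Step 4. That step leaves only candidates of price at most $1/2$, and the initial prices are at most $1/8$.

A small set stays small. The sets that are not small in round $j$ therefore still have their initial weights, and contribute at most $1/8$ to any price. So small sets contribute at least $1/8$ to the price of each member of $D_j$, and
$$m(D_j\cap A_j)\le8\sum_{H\text{ small}}y_H\,m(H\cap A_j)\le16J^2r=16k/J^5.$$

The blocks are disjoint. Hence every outcome lies in $[0,1]^N$ and has total mass at most $m([N])+Js+J^2b\le k$.

For compactness, fix the sets $B_j$ and $D_j$, for which there are finitely many choices. The prices are then continuous functions of the picks, and all the constraints are closed. In particular, the price condition in Step 3 reads $z_i(\pi(i)-1)\le0$. ∎

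### Proof of Lemma 2.3

The bound on $Z([N])$ follows from Markov's inequality. For a fixed $T$, Bernstein's inequality shows that (2) fails with probability at most
$$2\exp(-s^2/(3k))\le2\exp(-J^{30}/3).$$

For (3), let $\Lambda=J^{6/\delta}$. We have
$$\mathbb E\sum_i(Z_i-\Lambda\tau)_+=N(\Lambda\tau)^{-\delta}/\delta\le k\tau/(\delta J^6).$$
Thus this sum is at most $k\tau/J^5$ with probability $1-O(1/J)$, and it suffices to treat the truncated variables $\min(Z_i,\Lambda\tau)\mathbf 1_{i\in R}$. These are independent, are at most $\Lambda\tau$, and have total variance at most $\Lambda\tau vk$. By Bernstein's inequality, their sum over $T$ differs from its mean by more than $k\tau/J^5$ with probability at most
$$2\exp\big(-\Omega(k/(\Lambda J^{10}))\big)\le2\exp(-\Omega(J^{60})).$$
That mean is within $k\tau/(\delta J^6)$ of $v\,m(T)$. A union bound over the $\exp(O(J^{29}))$ choices of $T$ completes the proof. ∎

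### Proof of Lemma 2.4

**Grouping the wildcards.** Restrict all batches of rounds $j,\dots,J$ to $Q$. The set $H$ is small throughout these rounds, and a batch can meet $H$ only while $y_H\le1$. Hence $y_H$ never exceeds 2, and the restricted batches have total mass at most $b\log(16M)$.

Divide them greedily into consecutive groups of mass at most $b$. Any two adjacent groups have combined mass greater than $b$, so by (1) there are at most $J$ groups. Let $\omega_1,\dots,\omega_J$ be their sums, padded with zero vectors. On $Q$ we then have
$$x^+:=x_j+\dots+x_J=u^++\sum_a\omega_a,\qquad\text{where }u^+=u_j+\dots+u_J.$$

In the rest of the proof, $y_G$ denotes the weight of $G\in\mathcal H$ at the start of round $j$. Let $\ell_a(G)=(\omega_1+\dots+\omega_{a-1})(G)$ if $G$ is small in round $j$, and let $\ell_a(G)=0$ otherwise. Define
$$\pi_a(i)=\sum_{G\ni i}y_G\,2^{\ell_a(G)/b}.$$
Each coefficient is at most the actual weight of $G$ once the first $a-1$ groups have been played. So the coefficients sum to at most $2J^2$, and $\pi_a\le1$ on the support of $\omega_a$.

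By Fact 2 and the inequality $2J^{-10}\le\xi/8$, there is a set $P_a$, the complement of a basic set, with
$$\{\pi_a\le1\}\subseteq P_a\subseteq\{\pi_a\le1+\xi/4\}.$$
Since $\pi_1\le1/2$ on $A_j$, we have $Q\subseteq P_1$.

**Choosing new wildcards.** Put $\varepsilon_0=\xi b/(2J)=k/(2J^{18})$. Consider the linear program that maximizes $\sum_a\langle w,z_a\rangle$ over vectors $z_a\ge0$ supported on $(P_a\cap Q)\setminus R$, subject to $\sum_az_a\le1$ and
$$z_a(G)\le\omega_a(G)+\varepsilon_0\qquad\text{for all }a\text{ and all }G\in\mathcal H.\tag{4}$$
Let $(z_a)$ be an optimal solution and let $\Phi$ be its value.

We claim that the batches $(1-\xi)z_1,\dots,(1-\xi)z_J$ are legal. Taking $G=[N]$ in (4) shows that each has mass at most $(1-\xi)(b+\varepsilon_0)\le b$. By (4) and Hölder's inequality, the price of a candidate $i\in P_a\cap Q$ just before batch $a$ is at most
$$2^{J\varepsilon_0/b}\sum_{G\ni i}y_G\,2^{(1-\xi)\ell_a(G)/b}\le2^{\xi/2}\,\pi_1(i)^{\xi}\,\pi_a(i)^{1-\xi}\le2^{-\xi/2}(1+\xi/4)\le1.$$
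This proves the claim. It remains to show that
$$\langle w,x^+\rangle_Q\le w(R\cap Q)+\Phi.\tag{5}$$

**Comparing the values.** Apply linear programming duality to the constraints (4). We obtain nonnegative combinations $\lambda_1,\dots,\lambda_J$ of indicators of members of $\mathcal H$, whose coefficients sum in total to some $U$, such that
$$\Phi=\sum_a\langle\lambda_a,\omega_a\rangle+\varepsilon_0U+\sum_{i\in Q\setminus R}(w_i-\lambda(i))_+,\qquad\text{where }\lambda(i)=\min_{a:\,i\in P_a}\lambda_a(i).\tag{6}$$

For $i\in Q$, let $g_i=\min(\tau\theta_i,\lambda(i))$. Recall that $0\le x_i^+\le1$.

- If $i\notin R$, then $w_i<\tau\theta_i$, so $w_ix_i^+\le g_ix_i^++(w_i-\lambda(i))_+$.
- If $i\in R$, then $w_i\ge g_i$, so $w_ix_i^+\le g_ix_i^++w_i-g_i$.

Also $g\le\lambda_a$ on the support of $\omega_a$. Summing over $Q$ and using (6), we get
$$\langle w,x^+\rangle_Q\le w(R\cap Q)+\Phi-\varepsilon_0U+\langle g,\,u^+-\mathbf 1_R\rangle_Q.\tag{7}$$

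To bound the last term, use Fact 2 to replace each $\lambda_a$ by $\tilde\lambda_a=Uf_a$, where $f_a$ is a vote. This changes $g$ into a function $\tilde g$ with values in $[0,U]$ and with $|g-\tilde g|\le J^{-12}U$. Each set
$$T_t=\{i\in Q:\tilde g_i>t\}=Q\cap\{\tau\theta>t\}\cap\bigcap_a\Big(([N]\setminus P_a)\cup\{\tilde\lambda_a>t\}\Big)$$
is a test. Step 2 and the disjointness of the blocks give $u^+(T_t)\le m(T_t)+Js$, while (2) gives $|R\cap T_t|\ge m(T_t)-s$. Integrating over $t\in[0,U]$ yields
$$\langle\tilde g,\,u^+-\mathbf 1_R\rangle_Q\le(J+1)sU.$$
Similarly, $u^+(Q)+|R\cap Q|\le2r+(J+1)s\le3r$. Therefore
$$\langle g,\,u^+-\mathbf 1_R\rangle_Q\le\big((J+1)s+3rJ^{-12}\big)U\le5kJ^{-19}U\le\varepsilon_0U.$$
With (7), this proves (5). ∎

### Proof of Lemma 2.5

List $A_j$ in the order of favor. Let $F_t$ consist of its first $tn_0$ members, or all of them if there are fewer. Let $Q\subseteq F_1$ consist of its first $\lfloor r/\rho\rfloor$ members. Then $Q=H\cap A_j$ for a small set $H$. Write $\theta_Q\ge\theta_F$ for the smallest values of $\theta$ on $Q$ and on $F_1$, respectively.

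**An alternative play.** Keep the first $j-1$ rounds. In round $j$, name the block $F_1$, take $R\cap F_1$ as regular picks, take the wildcards of Lemma 2.4, and name any legal set $D$ in Step 4. In each later round:

- name the first $n_0$ remaining candidates as the block, or all of them if there are fewer;
- take the members of $R$ in the block as regular picks, and use no wildcards;
- name $D$ again.

This play is legal. Its first $t$ rounds, counted from round $j$, select all of $R\cap F_1$ and all of $R\cap(F_t\setminus D)$.

Let $h=J-j+1$. For $1\le t\le h$, let $W_t$ and $W'_t$ be the undiscounted perceived values collected in these $t$ rounds by the optimal and alternative plays. The discounted value of the optimal continuation is a positive multiple of $\sum_tc_tW_t$, and likewise for the alternative, where
$$c_t=J^{-2}(1-J^{-2})^{t-1}\quad(t<h),\qquad c_h=(1-J^{-2})^{h-1}.$$
These coefficients sum to 1, and $c_1\ge J^{-2}$. Optimality gives
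$$\sum_tc_t(W'_t-W_t)\le0.\tag{8}$$
In particular, $V_j=W_h\ge W'_1\ge w(R\cap F_1)$. Applying (2) to $Q$ and to $F_1$, we obtain
$$V_j\ge\frac{\theta_Q\tau r}{2}\qquad\text{and}\qquad V_j\ge\frac{\theta_F\tau k}{2J}.\tag{9}$$

**The alternative is never far behind.** For $0<\sigma\le\theta_Q$, let
$$A^\sigma=\{i\in A_j\setminus Q:\theta_i\ge\sigma\}.$$
Let $\Delta_t(\sigma)$ be the true potential that the alternative collects from $A^\sigma$ in its first $t$ rounds, minus the corresponding amount for the optimal play. On $A_j\setminus Q$ we have $w_i=Z_i\int_0^{\theta_Q}\mathbf 1_{i\in A^\sigma}\,d\sigma$. On $Q$ we have Lemma 2.4. Together these give
$$W'_t-W_t\ge-\xi V_j+\int_0^{\theta_Q}\Delta_t(\sigma)\,d\sigma.\tag{10}$$

Put $T=A^\sigma\cap(B_j\cup\dots\cup B_{j+t-1})$ and $\bar x=x_j+\dots+x_{j+t-1}$. Since $(Z_i-\tau)\bar x_i\le(Z_i-\tau)\mathbf 1_{i\in R}$,
$$\langle Z,\bar x\rangle_{A^\sigma}\le Z(R\cap T)+\tau\big(\bar x(T)-|R\cap T|\big)\le Z(R\cap T)+2\xi r\tau.\tag{11}$$
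The last step uses Step 2, the bound (2), and $(J+1)s+J^2b\le2J^2b=2\xi r$.

If $\sigma>\theta_F$, then $A^\sigma\subseteq F_1$. The alternative selects all of $R\cap T$, so
$$\Delta_t(\sigma)\ge-2\xi r\tau.\tag{12}$$

If $\sigma\le\theta_F$, put $T'=(F_t\cap A^\sigma)\setminus D$. The alternative selects all of $R\cap T'$. Since $Q\cup A^\sigma$ is an initial segment of $A_j$,
$$|F_t\cap A^\sigma|=\min\big(|A^\sigma|,\ tn_0-|Q|\big)\ge|T|-|Q|.$$
By Lemma 2.2, $m(T')\ge m(T)-r-16k/J^5$. Then (3) and (11) give
$$\Delta_t(\sigma)\ge-O(k\tau/J^5).\tag{13}$$

Substituting (12) and (13) into (10), and using (9), we get
$$W'_t-W_t\ge-O(J^{-4})V_j\qquad\text{for every }t.\tag{14}$$
Combining this with (8) and $c_1\ge J^{-2}$ gives
$$W'_1-W_1\le O(J^{-2})V_j.\tag{15}$$

**The two cases.** After its first round, the alternative selects only members of $R$ with $\theta_i\le\theta_F$. By (14) and (15),
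$$V_{j+1}=W_h-W_1\le W'_h-W'_1+O(J^{-2})V_j\le\theta_FZ(R)+V_j/4.$$
Suppose that $V_{j+1}>V_j/2$. Then $V_j\le4\theta_FZ(R)=O(\theta_Fk\tau)$, by (3).

For $\sigma\le\theta_F$ we have $F_1\setminus Q\subseteq A^\sigma$, so
$$\Delta_1(\sigma)\ge Z(R\cap(F_1\setminus Q))-\langle Z,x_j\rangle.$$
Insert this and (12) into (10) with $t=1$. By (9) and (15),
$$\theta_F\Big(Z(R\cap(F_1\setminus Q))-\langle Z,x_j\rangle\Big)\le O(J^{-2})V_j=O(\theta_Fk\tau/J^2).$$
Finally, $m(F_1\setminus Q)\ge(1-1/J)k/J-r$. Dividing by $\theta_F$ and applying (3) gives
$$\langle Z,x_j\rangle\ge vk/J-O(k\tau/J^2),$$
which is the second alternative of the lemma. ∎

## B Proofs of the Lower Bounds

### Proof of Lemma 3.1

The committee's choice comes within $\theta_0Z([N])$ of maximizing $\langle w,\cdot\rangle_F$ over $\mathcal K$. Fix the potentials. By compactness, the greatest distance from such a near-maximizer to $\mathcal K_F$ tends to zero with $\theta_0$. This distance is at most $N$, and $Z([N])$ is integrable. The claim follows by dominated convergence. ∎

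In each proof below, we apply Lemma 2.1 to the coordinatewise minimum of $x$ and a suitable vector $q$. Lemma 3.1 makes the expected potential discarded in this way arbitrarily small. The utility is then $O((\mu/N)^\gamma)\cdot\mathrm{OPT}$, up to that error.

### Proof of Theorem 1.2(a)

Order the types uniformly at random. Let $F_t$ be the union of the first $t$ types, and use $\theta=1$ on $F_t$. Put
$$\phi_t=\mathbb E\max_{x\in\mathcal K}\langle Z,x\rangle_{F_t},$$
and let $\bar q_t$ be the expected average of $q_i^{F_t}$ over $i\notin F_t$.

Condition on $F_t$ and its potentials. The best candidate $i$ of the next type is uniform on the complement of $F_t$. Its potential is independent of its identity and has mean at least $n^\gamma$. Some member of $\mathcal K_{F_t}$ selects it with probability $q_i^{F_t}$. Therefore
$$\phi_{t+1}\ge\phi_t+\bar q_t\,n^\gamma.$$

Let $h=\lceil\sqrt{kd}\,\rceil\le d$. Lemma 2.1 gives $\phi_h=O(k^{1-\gamma}(hn)^\gamma)$. Hence some $t<h$ has $\bar q_t=O((k/h)^{1-\gamma})$. Fix a choice of $F_t$ for which the expected average of the $q_i^{F_t}$ outside $F_t$ is at most $\bar q_t$, and take a sufficiently strong bias against its complement.

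Set $q_i=1$ on $F_t$ and $q_i=q_i^{F_t}$ elsewhere. Each $q_i$ is independent of $Z_i$, and
$$\mu/N\le h/d+\bar q_t=O\big((k/d)^{(1-\gamma)/2}\big).\qquad∎$$

### Proof of Theorem 1.2(b)

Let $F_t$ be the union of the first $t$ types, and fix $\eta>0$. Give the first type $\theta=1$. Having set $\theta$ on $F_t$, give the next type a value that is at most half the preceding one, and at most the $\theta_0$ of Lemma 3.1 for $F_t$. This defines a $\mathcal G$-bias with $L$ scales, and the conclusion of Lemma 3.1 holds for every $F_t$.

For $i$ in type $t+1$, put $q_i=q_i^{F_t}$. This is independent of the potentials in that type. Let $i^*$ be the type's best candidate.

Every member of $\mathcal K_{F_{t+1}}$ collects at least as much potential from type $t+1$ as any member of $\mathcal K_{F_t}$ does. It thus collects at least $q_{i^*}Z_{i^*}$, and must place mass at least $q_{i^*}$ on the type. By Lemma 3.1, the committee's expected mass on the type is at least
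$$\frac1n\,\mathbb E\,q(F_{t+1}\setminus F_t)-\eta.$$
Summing over the types gives $\mu\le n(k+L\eta)$. For small $\eta$, this yields $\mu/N\le2k/L$. ∎

### Proof of Theorem 1.4

Choose a uniformly random set $I$ of $t$ attributes, and let $F$ consist of the candidates who have none of them. Give the attributes in $I$ a sufficiently large factor $\beta$, and give the others the factor 1.

Call a cell *missed* if it has a positive quota and is disjoint from $F$. Every member of $\mathcal K_F$ is supported on $F$ and the missed cells. Indeed, since $n\ge k$, any other finalist could be exchanged for an unselected member of $F$ without violating a quota. We let $q$ be the indicator of the union of $F$ and the missed cells.

We have $|F|=2^{-t}N$. At most $k$ cells have positive quotas, so those of size less than $2^{-t}N/k$ contain at most $2^{-t}N$ candidates in total.

In any larger cell, the profile of a random member has entropy at least $p\ln2-\ln(2^tk)$. Shearer's inequality [4] says that restricting a random vector to a uniformly random set of $t$ of its $p$ coordinates retains, in expectation, at least a $t/p$ fraction of its entropy. So the entropy of the restriction to $I$ falls short of $t\ln2$ by at most $(t/p)\ln(2^tk)$ in expectation. If the cell is missed, one pattern never occurs, and the shortfall is at least $-\ln(1-2^{-t})\ge2^{-t}$. By Markov's inequality, the cell is missed with probability at most $t2^t\ln(2^tk)/p$.

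Consequently, some choice of $I$ has
$$\frac\mu N\le2^{1-t}+\frac{t\,2^t\ln(2^tk)}{p}.$$
Since $\ln k=o(p)$, this tends to zero if $t$ tends to infinity sufficiently slowly. ∎
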